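# DIVIDING THE COST OF COMPRESSION BY THE NETWORK DEGREE IN DECENTRALIZED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized learning with compressed communication, each node broadcasts one short message per round and hears one from every neighbor. Error-feedback methods for non-convex objectives pay at least a factor $1/\delta$ in their transient terms, where $\delta$ is the compression level, however well connected the network is. We show that the network can absorb this cost. We propose DYAD, which sums sparsified dyadic gradient differences over many spanning trees at once. With top-$k$ compression on a vertex-transitive network of $n$ nodes and degree $d$, the factor $1/\delta$ becomes $1/(\delta\min\{d,\sqrt n\})$, up to $\log d$, and it is added to the diameter rather than multiplied by a network factor. No heterogeneity bound is needed, and the rate has no initial-gradient term. We also prove a lower bound for all randomized algorithms with $B$-bit messages. In high dimension, the two bounds determine the round complexity up to logarithmic factors on every vertex-transitive network and every regular expander.

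## 1 INTRODUCTION

Decentralized learning trains a common model on a network whose nodes hold different data and talk only to their neighbors. Models are large, so messages are compressed. Two quantities then govern convergence guarantees: the spectral gap $\rho$ of the network and the compression level $\delta$, which for top-$k$ sparsification is the fraction of coordinates kept.

Our starting point is the guarantee for A-DEFEAT-GT (Anonymous, 2026, Theorem 4.1 and Corollary F.3). After $T$ iterations on $n$ nodes, its expected squared gradient is

$$
O\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{(L\Delta\sigma)^{2/3}}{\delta^{4/3}\rho^{2/3}T^{2/3}}+\frac{L\Delta}{\delta^2\rho T}+\frac{\mathcal J_0}{\rho T}\right). \tag{1}
$$

Here $L$ is the smoothness constant, $\Delta$ bounds the initial objective gap, $\sigma^2$ bounds the gradient variance, and $\mathcal J_0$ is the mean squared initial local stochastic gradient.

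A factor $1/\delta$ may look unavoidable, since a node needs $1/\delta$ rounds to send a whole vector. A node of degree $d$, however, can *hear* a whole vector in about $1/(\delta d)$ rounds. This suggests a question.

*How much of the cost of compression can a network absorb if each node still broadcasts only one compressed message per round?*

Our contributions are as follows.

- We propose DYAD (dyadic aggregation of differences) and analyze it under the assumptions of (1). With top-$k$ compression on any network, the coefficient $\delta^{-4/3}\rho^{-2/3}$ improves to $(n\delta)^{-1/3}$ and the $\mathcal J_0$ term disappears. The coefficient $\delta^{-2}\rho^{-1}$ is replaced by $H+1/\delta$, where $H=O(\rho^{-1/2}\log n)$ is the diameter.
- On vertex-transitive networks and regular expanders, the last coefficient improves further to $H+1/(\delta\min\{d,\sqrt n\})$, up to logarithms.
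- We prove that on these networks every remaining term is necessary, up to logarithms. This includes the $T^{-2/3}$ term. The lower bound allows arbitrary encodings and queries, with no span or zero-respecting condition.

## 2 RELATED WORKS

Contractive compression in decentralized non-convex optimization is treated by CHOCO-SGD (Koloskova et al., 2020), BEER (Zhao et al., 2022), MoTEF (Islamov et al., 2024), CED-EF (Alghunaim & Yuan, 2026), and A-DEFEAT-GT. Yang et al. (2026) reach compressed consensus in $\widetilde O(\delta^{-1}\rho^{-1/2})$ rounds and apply this to online convex optimization. Without compression, the optimal network factor is $\rho^{-1/2}$ up to logarithms (Lu & De Sa, 2021; Yuan et al., 2022), and spanning-tree methods attain the diameter (Tyurin & Richtárik, 2024). Huang et al. (2022) prove a lower bound of order $L\Delta/(\delta T)$. It concerns zero-respecting algorithms and a worst-case compressor, so it does not conflict with our result.

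When a server broadcasts for free, MARINA (Gorbunov et al., 2021) divides the uplink cost by $\sqrt n$. A noise–compression term like our $T^{-2/3}$ term appears for identical local objectives in Shadowheart SGD (Tyurin et al., 2024). Tyurin (2025) shows, for random sparsifiers, that a costly downlink limits such gains.

The closest work is Tyurin (2026), who uses tree packings to obtain near-optimal time complexities under edge bandwidths. There each edge carries its own message, so a node of degree $d$ may emit $d$ times as much data as here. The lower bounds there cover zero-respecting methods with data-independent sparsifiers, and general compressors and algorithms are left open. Bit lower bounds for general protocols that minimize function values were given by Korhonen & Alistarh (2021).

We use several known ideas:

- dominating-tree packings for broadcast (Censor-Hillel et al., 2014) and random delays (Leighton et al., 1994);
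- binary-tree gradient estimators from private optimization (Asi et al., 2021; Arora et al., 2023);
- wrap-around summation (Bonawitz et al., 2019);
- chain functions with smooth gates (Carmon et al., 2020; Arjevani et al., 2023);
- the Fisher-information bound for transcripts (Barnes et al., 2020).

## 3 PROBLEM FORMULATION AND ASSUMPTIONS

The $n\ge2$ nodes start from a common $x_0\in\mathbb R^N$ and minimize $f=\frac1n\sum_i f_i$, where $f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F_i(x;\zeta)$.

**Assumption 3.1 (Network).** The matrix $W$ is nonnegative, symmetric and doubly stochastic, and $\rho:=1-\|W-\mathbf 1\mathbf 1^\top/n\|_2>0$. Distinct nodes $i,j$ are neighbors if $W_{ij}>0$. This graph has diameter $H$, maximum degree $d$ and minimum degree $d_{\min}$.

**Definition 3.2 (Contractive compressor).** A compressor has level $\delta\in(0,1]$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Each call uses fresh randomness. Top-$k$ and rand-$k$, which keep $k$ coordinates, have $\delta=k/N$.

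**Assumption 3.3 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$ for a known $\Delta>0$.

**Assumption 3.4 (Stochastic gradients).** Samples are independent. The vector $\nabla F_i(x;\zeta)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

In one *round*, each node may evaluate one stochastic gradient and then broadcast one message, the same to all its neighbors. After $T$ rounds node $i$ outputs $\hat x^i$. We measure

$$
\mathcal E_T:=\max_i\mathbb E\|\nabla f(\hat x^i)\|^2 .
$$

Bound (1) concerns the network average at a random iteration, whereas $\hat x^i$ is a point that a node actually holds.

A message is either an output of $\mathcal C$ or a string of $B\ge1$ bits. The lower bound uses bits, because one real number of unlimited precision could encode anything. The letters $c$ and $C$ denote positive absolute constants.

## 4 PROPOSED ALGORITHM AND CONVERGENCE ANALYSIS

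### 4.1 Backbones and channels

A network has an *$(h,q)$-backbone* if there is a distribution over its rooted spanning trees of depth at most $h$ under which every node is internal with probability at most $1/q$. A node is internal if it has a child. Only internal nodes relay data, so $q$ measures how widely relaying can be shared.

**Lemma 4.1 (Backbones).**

(a) *Every network has an $(H,1)$-backbone, and $H\le\lceil\ln(2n)/\sqrt{2\rho}\,\rceil$.*

(b) *Every vertex-transitive network has a backbone with $h=3H+1$ and $q=\Omega(d/\log(2d))$.*

(c) *Every network has a backbone with $h=O(\rho^{-1}\log^2n)$ and $q=\Omega(\rho\,d_{\min}/\log^2n)$.*

Put $\Lambda:=\log_2(nNT)$ and $Q:=100nNT^2$. The algorithm sends residues modulo $Q$, which have $O(\Lambda)$ bits. A *$(k,r)$-channel*, where $k\ge\min\{N,\Lambda\}$, lets a node deliver any vector in $\mathbb Z_Q^N$ with at most $k$ nonzero entries to all its neighbors. It takes $r$ rounds and fails with probability at most $1/(nT^4)$. Write $M:=rN/k$ for the amortized number of rounds per full vector.

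**Lemma 4.2 (Channels).**

(a) *Top-$k$ and rand-$k$ with $k\ge\Lambda$ give a channel with $r=1$ and $M=1/\delta$, using entries of $O(\Lambda)$ bits.*

(b) *Messages of $B$ bits give $r=O(1+\Lambda^2/B)$ and $M=O(\Lambda N/B)$.*

(c) *Every known deterministic compressor of level $\delta$ carries $B\ge\max\{1,\delta N/4\}$ bits per round.*

(d) *Every compressor of level $\delta$ gives $r=M=O(\Lambda/\delta)$.*

### 4.2 DYAD

The algorithm uses one communication routine, $\mathrm{Sum}_p$. Node $i$ supplies $a^i\in\mathbb Z^N$ and keeps each coordinate independently with probability $p$, setting the others to zero. All nodes receive the sum of the resulting vectors modulo $Q$, represented in $(-Q/2,Q/2]^N$.

**Algorithm 1** DYAD

> **Input.** Iteration count $K$, batch size $b$, and a period $P\le\sqrt n$ that is a power of two. Set $\eta=1/(8L)$, $\gamma=\sqrt{L\Delta/(KN)}$ and $p_\ell=\max\{\sqrt\ell/P,\ (\ell/P)^{3/2}\}$.
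>
> **For** $t=0,\dots,K-1$, every node $i$ does the following.
>
> 1. Average $b$ fresh stochastic gradients at $x_t$ and round to a nearest point $g_t^i\in\gamma\mathbb Z^N$.
> 2. If $P$ divides $t$, set $v_t=\frac\gamma n\,\mathrm{Sum}_1(g_t^i/\gamma)$.
> 3. Otherwise let $\ell=\ell(t)$ be the largest power of two dividing $t$, and set $v_t=v_{t-\ell}+\frac{\gamma}{np_\ell}\,\mathrm{Sum}_{p_\ell}\big((g_t^i-g_{t-\ell}^i)/\gamma\big)$.
> 4. Set $x_{t+1}=x_t-\eta v_t$.
>
> **Output.** Draw $t$ uniformly from $\{0,\dots,K-1\}$. Return $x_t$ if $\|x_t-x_0\|\le K\sqrt{\Delta/L}$, and $x_0$ otherwise.

**Relaying.** Each coordinate travels on its own backbone tree. A node sends its own data for a fraction $p$ of the coordinates and relays a fraction at most $1/q$, on average. It nevertheless hears the total for every coordinate, so all nodes keep the same model.

**Dyadic differences.** Line 3 links iteration $t$ to the last full sum through at most one difference of each length $\ell$. Short differences are frequent and sparse. Long differences are rare and dense. Gradient noise therefore does not build up over a period.

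**Modular arithmetic.** A local gradient may wrap around modulo $Q$ many times. Only the sum has to fit in the range, which is why $\mathcal J_0$ plays no role.

### 4.3 Convergence analysis

**Theorem 4.3 (DYAD with explicit network dependence).** *Let Assumptions 3.1, 3.3 and 3.4 hold. Suppose an $(h,q)$-backbone and a $(k,r)$-channel are available, and $T\ge CM$. With the parameters of Appendix B, Algorithm 1 uses at most $T$ rounds and*

$$
\mathcal E_T=O\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\Big(\frac Mn\Big)^{1/3}\frac{(L\Delta\sigma)^{2/3}}{T^{2/3}}+\frac{L\Delta}{T}\Big(rh+\frac{M}{\min\{q,\sqrt n\}}\Big)\right). \tag{2}
$$

*In particular, for top-$k$ or rand-$k$ with $k\ge\Lambda$ on a vertex-transitive network,*

$$
\mathcal E_T=O\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{(L\Delta\sigma)^{2/3}}{(n\delta)^{1/3}T^{2/3}}+\frac{L\Delta}{T}\Big(H+\frac{\log(2d)}{\delta d}+\frac1{\delta\sqrt n}\Big)\right). \tag{3}
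$$

**Main proof idea.** Per iteration, a node sends an average fraction $O(1/P+1/q)$ of a vector. The sampling errors form a martingale difference sequence. Their drift part is proportional to $P^2/n$ and is absorbed by descent when $P\le\sqrt n$. Their noise part is $O(P\sigma^2/(nb))$. Balancing the batch size against the sending time $M/P$ produces the middle term.

**Improved dependence on compression and connectivity.** On an arbitrary network, the last bracket of (2) is $O(\rho^{-1/2}\log n+1/\delta)$ for top-$k$. For every compressor in Definition 3.2 it is $\widetilde O(\delta^{-1}\rho^{-1/2})$. Thus (2) implies (1) up to logarithms in the full generality of (1). The condition $T\ge CM$ loses nothing in this comparison: for smaller $T$, the trivial bound $\|\nabla f(x_0)\|^2\le2L\Delta$ already matches (1) up to logarithms.

### 4.4 Optimality

Let $H_\circ\ge1$ be the largest distance between two disjoint sets of at least $n/8$ nodes each. For a target accuracy $\varepsilon$, put

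$$
K_\varepsilon:=L\Delta/\varepsilon^2,\qquad \Lambda_\varepsilon:=\log\big(nNK_\varepsilon(1+\sigma/\varepsilon)\big).
$$

**Theorem 4.4 (Lower bound for all algorithms).** *Fix any connected network, and suppose $K_\varepsilon\ge C$ and $N\ge CK_\varepsilon\Lambda_\varepsilon$. Consider any randomized algorithm with $B$-bit messages, possibly with shared randomness. If it guarantees $\mathcal E_T\le\varepsilon^2$ under Assumptions 3.3 and 3.4, then*

$$
T\ge c\,\frac NB+c\,\frac{L\Delta}{\varepsilon^2}\left(H_\circ+\frac{\sigma^2}{n\varepsilon^2}+\frac\sigma\varepsilon\sqrt{\frac N{nB}}+\frac{N}{B\min\{d,\sqrt n\}}\right). \tag{4}
$$

**Main proof idea.** The hard objective has many stages. Each is unlocked by a random key of dimension at least $N/2$, and all keys use the same block of variables. A key becomes visible only after the previous stage is opened. Some node must therefore learn $\Omega(N)$ new bits at every stage. We slow this down in turn by distance, degree, sampling noise and heterogeneity.

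**Corollary 4.5 (Round complexity).** *Under the conditions of Theorem 4.4, let the network be vertex-transitive, or regular with $\rho=\Omega(1)$. The least number of rounds that guarantees $\mathcal E_T\le\varepsilon^2$ is*

$$
\widetilde\Theta\left(\frac NB+\frac{L\Delta}{\varepsilon^2}\Big(H+\frac{\sigma^2}{n\varepsilon^2}+\frac\sigma\varepsilon\sqrt{\frac N{nB}}+\frac{N}{B\min\{d,\sqrt n\}}\Big)\right), \tag{5}
$$

*where $\widetilde\Theta$ hides powers of $\Lambda_\varepsilon$.*

For top-$k$ messages with $O(\Lambda)$-bit entries, $N/B$ equals $1/\delta$ up to logarithms. Hence no algorithm using such messages improves (3) by more than logarithmic factors.

## 5 EXAMPLES

Table 1 lists the coefficient of $L\Delta/T$ for top-$k$, without logarithms. In a cyclic-$d$ network, each node of a ring is joined to its $d$ nearest nodes. Each entry of the last column is optimal by Corollary 4.5.

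*Table 1. Transient coefficients on common networks.*

| Network | A-DEFEAT-GT | DYAD |
|---|---|---|
| Ring | $n^2/\delta^2$ | $n+1/\delta$ |
| Two-dimensional torus | $n/\delta^2$ | $\sqrt n+1/\delta$ |
| Cyclic-$d$ | $n^2/(d\delta)^2$ | $n/d+1/(\delta\min\{d,\sqrt n\})$ |
| $d$-regular expander | $1/\delta^2$ | $1+1/(\delta\min\{d,\sqrt n\})$ |

With exact gradients and $\min\{d,\sqrt n\}\ge1/(\delta H)$, compression on these networks costs only logarithmic factors and a start-up of $O(1/\delta)$ rounds.

## 6 CONCLUSION

Neighbors can share the cost of compression even when each node broadcasts a single message. On vertex-transitive networks and regular expanders, the saving in the transient term is the degree, capped at $\sqrt n$. Gradient noise adds a $T^{-2/3}$ term with coefficient $(n\delta)^{-1/3}$. DYAD attains both, and no algorithm does better by more than logarithmic factors.

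## A BACKBONE AND CHANNEL BOUNDS

**Proof of Lemma 4.1.** (a) Use one breadth-first tree. If $\rho=1$, the graph is complete. Otherwise take the degree-$t$ Chebyshev polynomial for $[-1+\rho,1-\rho]$, normalized to equal $1$ at $1$. Its modulus on that interval is less than $2e^{-t\sqrt{2\rho}}$, because $\cosh\sqrt{2\rho}\le1/(1-\rho)$. For $t\ge\ln(2n)/\sqrt{2\rho}$, every entry of this polynomial evaluated at $W$ differs from $1/n$ by less than $1/n$. All entries are then positive, so $H\le t$.

For (b) and (c) we construct a connected dominating set $U$. We then take a breadth-first tree of the graph induced on $U$ and attach all other nodes as leaves.

(b) There is a dominating set $S$ with $|S|\le n(1+\ln(d+1))/(d+1)$ (Alon & Spencer, 2016, Theorem 1.2.2). Join two nodes of $S$ if their distance is at most $3$. Replacing each node of a shortest path by a dominator shows that this auxiliary graph has diameter at most $H$. Expand the edges of one of its breadth-first trees into paths. This gives a set $U$ with $|U|\le3|S|$ and radius at most $3H$. After a uniformly random automorphism, each node lies in $U$ with probability $|U|/n$.

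(c) Draw $s=\lceil n\ln(2n)/d_{\min}\rceil$ independent uniform nodes $w_1,\dots,w_s$. They dominate the graph with probability at least $1-ne^{-sd_{\min}/n}\ge1/2$. For $t=\lceil\ln(2n)/\rho\rceil$, all entries of $W^t$ are at least $1/(2n)$.

For each $j\ge2$, join $w_j$ to $w_{\lfloor j/2\rfloor}$ by a $W$-walk of length $t$ conditioned on its endpoints. The law of this path is at most twice that of a stationary walk, so it visits a given node with probability at most $2(t+1)/n$. The union $U$ of the paths has radius at most $t\log_2s$. Conditionally on domination, a given node lies in $U$ with probability at most $4s(t+1)/n=O(\log^2n/(\rho d_{\min}))$. ∎

**Proof of Lemma 4.2.** (a) Top-$k$ leaves a $k$-sparse vector unchanged. For rand-$k$, choose a prime between $NQ$ and $2NQ$. Treat the $k$ index–value pairs as the coefficients of a polynomial over that prime field. Compress the vector of its values at $1,\dots,N$, written as positive representatives. Any $k$ values determine the polynomial.

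(b) Take $k=\lceil\max\{\Lambda,B/\Lambda\}\rceil$. A $k$-sparse vector needs $O(k\Lambda)$ bits, so $r=O(k\Lambda/B)$.

(c) This is a covering argument, as in Albasyoni et al. (2020). If $\|u\|=1$ and $\mathcal C(u)=v$, then $2\langle u,v\rangle\ge\delta+\|v\|^2$. Hence $v\ne0$ and $\langle u,v/\|v\|\rangle\ge\sqrt\delta$. Such a spherical cap has normalized measure at most $\min\{1/2,e^{-\delta N/2}\}$ (Ball, 1997, Lemma 2.2). So $\mathcal C$ takes at least $\max\{2,e^{\delta N/2}\}$ values on the unit sphere. Fixed preimages of these values form a codebook.

(d) Represent the message by $a\in\{0,\dots,Q-1\}^N$. For $r$ rounds, compress and send the part not yet delivered, as in Huang et al. (2022). The final residual has second moment at most $NQ^2e^{-\delta r}$. Rounding recovers $a$ except with probability $4NQ^2e^{-\delta r}$, which is small enough for some $r=O(\Lambda/\delta)$. ∎

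## B PROOF OF THEOREM 4.3

**Step 1. Scheduling a sum.** Use slots of $4r$ rounds, each carrying $4k$ entries per node. Let $R=\lceil2N(p+2/q)/k\rceil$. Independently for each coordinate, draw a backbone tree and a uniform delay $D\in\{1,\dots,R\}$. A node at depth $a$ of this tree acts as follows.

- If it is not the root, and it is internal or has kept the coordinate, it sends its subtree sum in slot $D+h-a$.
- If it is internal, it sends the total in slot $D+h+a$.

Missing entries are read as zero. Every value is available when it must be sent, and all nodes know the total after $R+2h$ slots. Thus $\mathrm{Sum}_p$ takes $O(rh+M(p+1/q))$ rounds.

The number of entries that a given node sends in a given slot is a sum of independent indicators with mean at most $N(p+2/q)/R\le k/2$. If $k\ge N$, it cannot exceed $4k$. Otherwise the Chernoff bound shows that it exceeds $4k$ with probability at most $2^{-4k}\le1/(nT^4)$.

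In $T$ rounds, an overload or a channel failure therefore occurs with probability at most $2T^{-3}$. Overloads do not depend on the objective. By averaging, the trees and delays can be fixed in advance with the same bound.

**Step 2. Error of the estimator.** Define the *ideal run* by computing every sum over $\mathbb Z$, without failures. All its second moments are finite, by induction on $t$. Put

$$
S:=\sum_{t<K}\mathbb E\|\nabla f(x_t)\|^2,\qquad V:=\sum_{t<K}\mathbb E\|v_t\|^2,\qquad \bar g_t:=\frac1n\sum_ig_t^i .
$$

A rounding error has squared norm at most $N\gamma^2/4=L\Delta/(4K)$. Hence

$$
\mathbb E\|g_t^i-\nabla f_i(x_t)\|^2\le s^2:=\frac{2\sigma^2}b+\frac{L\Delta}{2K},\qquad
\mathbb E\|\bar g_t-\nabla f(x_t)\|^2\le\bar s^2:=\frac{2\sigma^2}{nb}+\frac{L\Delta}{2K}.
$$

If $P$ divides $t$, then $v_t=\bar g_t$. Otherwise, with $\ell=\ell(t)$,

$$
v_t-\bar g_t=v_{t-\ell}-\bar g_{t-\ell}+\xi_t ,
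$$

where $\xi_t$ is the coordinate-sampling error. It has mean zero given everything drawn before the sampling at iteration $t$. Independence across nodes, smoothness and Cauchy–Schwarz give

$$
\mathbb E\|\xi_t\|^2\le\frac1{n^2p_\ell}\sum_i\mathbb E\|g_t^i-g_{t-\ell}^i\|^2
\le\frac3{np_\ell}\Big(L^2\eta^2\ell\sum_{u=t-\ell}^{t-1}\mathbb E\|v_u\|^2+2s^2\Big).
$$

The $\xi_t$ are orthogonal in $L^2$, and $\xi_t$ occurs in $v_u-\bar g_u$ exactly when $t\le u<t+\ell(t)$. For a fixed $\ell$, at most $K/\ell$ indices have $\ell(t)=\ell$, and their intervals $[t-\ell,t)$ are disjoint. Geometric summation over the powers of two $\ell<P$ gives

$$
\sum_\ell\frac{\ell^2}{p_\ell}\le3P^2,\qquad\sum_\ell\frac1{p_\ell}\le4P,\qquad\sum_\ell\frac{p_\ell}\ell\le\frac6P. \tag{6}
$$

Since $P^2\le n$, we obtain

$$
\sum_{t<K}\mathbb E\|v_t-\bar g_t\|^2\le\frac3n\sum_\ell\frac{L^2\eta^2\ell^2V+2Ks^2}{p_\ell}\le9L^2\eta^2V+\frac{24PKs^2}n. \tag{7}
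$$

**Step 3. Objective descent.** Smoothness and polarization give

$$
f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2-\tfrac\eta2(1-L\eta)\|v_t\|^2+\tfrac\eta2\|v_t-\nabla f(x_t)\|^2 .
$$

Sum over $t$ and use (7):

$$
S+(1-L\eta-18L^2\eta^2)V\le\frac{2\Delta}\eta+\frac{48PKs^2}n+2K\bar s^2\le41L\Delta+\frac{100PK\sigma^2}{nb}.
$$

The coefficient of $V$ exceeds $1/2$. Set $a_K:=K\sigma^2/(nL\Delta)$ and $b:=\max\{1,\lceil Pa_K\rceil\}$. Then

$$
S+V/2\le141L\Delta. \tag{8}
$$

**Step 4. From the ideal run to the output.** Step 5 will ensure $K\le T$. Every coordinate of every integer sum in the ideal run has modulus at most $(2n/\gamma)\max_t\|v_t\|$. By (8) and Markov's inequality, one of them reaches $Q/2$ with probability at most $16n^2V/(Q\gamma)^2\le T^{-3}$. The actual and ideal runs therefore agree except with probability $3T^{-3}$.

In the ideal run, $\mathbb E\|x_t-x_0\|^2\le K\eta^2V\le5K\Delta/L$. So the output rule rejects $x_t$ with probability at most $5/K$. Also $\|\nabla f(x_0)\|^2\le2L\Delta$, and in every run the output rule forces $\|\nabla f(\hat x^i)\|^2\le6K^2L\Delta$. Consequently

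$$
\mathcal E_T\le\frac{141L\Delta}K+\frac{10L\Delta}K+\frac{18K^2L\Delta}{T^3}\le\frac{169L\Delta}K. \tag{9}
$$

**Step 5. Number of rounds and choice of parameters.** By (6), the sampling probabilities of all $K$ calls sum to at most $1+7K/P$. Including the $Kb$ rounds of gradient evaluation, the run takes

$$
O\big(M+K\,[\,rh+M/q+M/P+Pa_K\,]\big)
$$

rounds. Let $P$ be the largest power of two not exceeding $\max\{1,\min\{\sqrt n,\sqrt{M/a_K}\}\}$, with $M/0=\infty$. The count is then at most

$$
C_0\big(M+K\,[\,rh+M/q+M/\sqrt n+a_K+\sqrt{a_KM}\,]\big) \tag{10}
$$

for an absolute constant $C_0\ge1$.

Assume $T\ge2C_0M$, and let $K\ge0$ be the largest integer for which (10) is at most $T$. If $K=0$, output $x_0$. In either case $\mathcal E_T=O(L\Delta/(K+1))$. By maximality, one of the quantities

$$
(K+1)\Big(rh+\frac Mq+\frac M{\sqrt n}\Big),\qquad\frac{(K+1)^2\sigma^2}{nL\Delta},\qquad(K+1)^{3/2}\sigma\sqrt{\frac M{nL\Delta}}
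$$

is $\Omega(T)$. Solving for $L\Delta/(K+1)$ proves (2). Lemmas 4.1(b) and 4.2(a) then give (3). ∎

## C PROOF OF OPTIMALITY

### C.1 Finding one key

For $\theta\sim\mathcal N(0,I_m)$ and any fixed $w$, bounding the density by its maximum gives

$$
\Pr\big(\|\theta-w\|\le\sqrt m/5\big)\le(e/25)^{m/2}\le e^{-m}. \tag{11}
$$

**Lemma C.1.** *Let $\theta,Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\mathbb R^m$, with $m\ge400$, and let $X_i=\sqrt\lambda\,\theta+Z_i$. Let $\Pi$ be a function of $(X_1,\dots,X_n)$ with at most $2^S$ values, each taken on a product set. Consider $U$ guesses, each a function of $\Pi$ and of one specified $X_i$. If*

$$
\lambda\le1/10\quad\text{and}\quad\lambda\min\{S,nm\}\le m/100,
$$

*then some guess lies within $\sqrt m/5$ of $\theta$ with probability at most $1/20+3Ue^{-m/8}$.*

*Proof.* Write $\{\Pi=\pi\}=\prod_iA_{\pi,i}$, discarding null sets. Let $\mu_\theta$ be the law of $X_i$ given $\theta$. Put $p_\pi(\theta)=\prod_i\mu_\theta(A_{\pi,i})$ and $\bar p_\pi=\mathbb E\,p_\pi(\theta)$. Then

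$$
\nabla\ln p_\pi(\theta)=\sqrt\lambda\sum_i\mathbb E[Z_i\mid\theta,\Pi=\pi].
$$

Given $(\theta,\Pi)$, the $Z_i$ are independent. The summands are therefore orthogonal in $L^2$, since the expected inner product of two of them is $\mathbb E\langle Z_i,Z_j\rangle=0$.

Apply the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(p)\le\frac12\mathbb E[\|\nabla p\|^2/p]$ (Gross, 1975) to each $p_\pi$ and sum. With $Z=(Z_1,\dots,Z_n)$,

$$
I(\theta;\Pi)\le\tfrac\lambda2\,\mathbb E\big\|\mathbb E[Z\mid\theta,\Pi]\big\|^2\le\lambda\min\{S,nm\}\le m/100 .
$$

The middle step uses $\mathbb E\|Z\|^2=nm$ and the bound $\|\mathbb E[Z\mid A]\|^2\le2\ln(1/\Pr A)$ for any event $A$. The latter follows from Jensen's inequality applied to $e^{\langle w,Z\rangle}$.

Fix a guess that uses $X_i$. Define a reference law for $(\theta,\Pi,X_i)$ as follows. Draw $\theta\sim\mathcal N(0,I_m)$ and $\Pi\sim\bar p$ independently, and then draw $X_i$ from $\mu_0$ conditioned on $A_{\Pi,i}$. Under this law the guess is independent of $\theta$, so by (11) it succeeds with probability at most $e^{-m}$.

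The density of the true law with respect to the reference law is $\mathcal L_1\mathcal L_2\mathcal L_3$, where

$$
\mathcal L_1=\frac{p_\Pi(\theta)}{\bar p_\Pi},\qquad\mathcal L_2=\frac{d\mu_\theta}{d\mu_0}(X_i),\qquad\mathcal L_3=\frac{\mu_0(A_{\Pi,i})}{\mu_\theta(A_{\Pi,i})}.
$$

Under the true law, these factors satisfy the following bounds.

- We have $\mathbb E\ln\mathcal L_1=I(\theta;\Pi)$ and $\mathbb E(\ln\mathcal L_1)_-\le\mathbb E\mathcal L_1^{-1}=1$. Hence $\Pr(\mathcal L_1>e^{m/4})\le4(I(\theta;\Pi)+1)/m\le1/20$. This event is the same for all guesses.
- We have $\mathbb E\mathcal L_2=\mathbb Ee^{\lambda\|\theta\|^2}=(1-2\lambda)^{-m/2}\le e^{m/8}$.
- We have $\mathbb E[\mathcal L_3\mid\theta]=\sum_\pi\mu_0(A_{\pi,i})\prod_{j\ne i}\mu_\theta(A_{\pi,j})\le1$.

By Markov's inequality, $\max\{\mathcal L_2,\mathcal L_3\}>e^{m/4}$ has probability at most $2e^{-m/8}$. The guess succeeds while all three factors are at most $e^{m/4}$ with probability at most $e^{3m/4}e^{-m}$. A union bound over the guesses finishes the proof. ∎

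### C.2 The hard objective

Fix a $C^2$ function $\Gamma$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and satisfies $-2\le\Gamma'<0$ on $(1,2)$. Define

$$
\psi_e(y):=\Gamma(\|y\|/200)\,\langle e,y\rangle .
$$

This function is linear in $e$. Its value and Hessian norm are at most $C\|e\|$, and $\|\nabla\psi_e\|\le5\|e\|$. So, for $\|e\|\le21$,

$$
y-\nabla\psi_e(y)=y-e\ \ \text{if }\|y\|\le200,\qquad\|y-\nabla\psi_e(y)\|\ge95\ \ \text{otherwise.} \tag{12}
$$

For $J$ stages, let $m'=\lfloor N/(2J)\rfloor$ and $m=N-Jm'\ge N/2$. Write $x=(y,z_1,\dots,z_J)$ with $y\in\mathbb R^m$ and $z_j\in\mathbb R^{m'}$, and take $x_0=0$. Stage $j$ has the following random data, drawn independently across stages.

- An *answer* $c_j$, uniform in the ball of radius $10$ in $\mathbb R^{m'}$.
- An independent *key* $e_j=10\theta_j/\sqrt m$, with $\theta_j\sim\mathcal N(0,I_m)$.
- *Hints* $e_j^1,\dots,e_j^n\in\mathbb R^m$ with average $\bar e_j$. They are specified in C.4 and depend only on $\theta_j$ and independent noise.

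Put $u_j=\|z_j-c_j\|$ and define the gates

$$
\chi_j:=\big(1-\Gamma(u_j-2)\big)\,\Gamma\Big(1+\sum_{l<j}(u_l-1)_+^3\Big).
$$

Given weights $\kappa_i\in[0,8]$ with average $1$ and a small absolute constant $\alpha>0$, set

$$
\begin{aligned}
\Phi_i:={}&\frac\alpha2\|y\|^2+\sum_j\Big[\frac{\alpha^2}2\|z_j\|^2-\Gamma\big(1+u_j^2/25\big)\Big]\\
&-\sum_j\chi_j\Big[\alpha\,\psi_{e_j^i}(y)+\alpha^2\kappa_i\,\Gamma(\|y-e_j\|)\,\psi_{c_j}(z_j)\Big],
\end{aligned}
$$

and $\Phi:=\frac1n\sum_i\Phi_i$. We call $-\Gamma(1+u_j^2/25)$ the *well* of stage $j$, and the term containing $\kappa_i$ its *lock*. The hints pull $y$ to the key, and the lock then pulls $z_j$ into the well.

For $A\ge1$, call the data *$A$-good* if $\|e_j\|\le20$, $\|\bar e_j-e_j\|\le1/2$ and $\|e_j^i\|\le A$ for all $i,j$.

**Lemma C.2.** *For $A$-good data, every $\Phi_i$ is $CA$-smooth and $\Phi(0)-\inf\Phi\le CJ$. Moreover, $\|\nabla\Phi(x)\|\le\alpha^2$ implies $u_j<1$ for all $j$.*

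*Proof.* On the support of $\chi_j$ we have $u_j\ge3$ and $u_l\le2$ for $l<j$. The supports are therefore pairwise disjoint. Where $\sum_{l<j}(u_l-1)_+^3\le1$, this sum has gradient norm at most $3$ and a block-diagonal Hessian of norm at most $6$. So the first two derivatives of each $\chi_j$ are bounded by an absolute constant.

It follows that the gated sum, with its first two derivatives, is bounded by $C\alpha A$ in $\Phi_i$ and by $C\alpha$ in $\Phi$. Here $C$ does not depend on $\alpha$, $J$ or $N$. The remaining terms have a bounded block-diagonal Hessian, and each well lies in $[-1,0]$. This proves the first two claims.

Now let $\|\nabla\Phi(x)\|\le\alpha^2$. Suppose $1\le u_j\le4$. Then the gradient of well $j$ has norm at least an absolute constant, while $\|z_j\|\le14$ and the rest of $\nabla_{z_j}\Phi$ is $O(\alpha)$. For small $\alpha$ this is impossible. So each $u_j$ is below $1$ or above $4$.

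Suppose $j$ is the first index with $u_j>4$. Near $x$, we have $\chi_j=1$ and all other gates vanish. Thus

$$
\nabla_y\Phi=\alpha\big(y-\nabla\psi_{\bar e_j}(y)\big)+O(\alpha^2).
$$

For small $\alpha$, (12) gives $\|y-\bar e_j\|\le1/4$, and so $\Gamma(\|y-e_j\|)=1$. Therefore

$$
\nabla_{z_j}\Phi=\alpha^2\big(z_j-\nabla\psi_{c_j}(z_j)\big)+\nu\,(z_j-c_j),
$$

where $\nu\ge0$, and $\nu=0$ if $u_j\ge5$. By (12), this vector has norm at least $4\alpha^2$ if $\|z_j\|\le200$, and at least $95\alpha^2$ otherwise. Both cases contradict the hypothesis. ∎

**Scaling.** Let

$$
f_i(x)=\frac{2\varepsilon w}{\alpha^2}\,\Phi_i(x/w),\qquad w=\frac{C_1A\varepsilon}L,\qquad J=\Big\lfloor\frac{c_1K_\varepsilon}A\Big\rfloor .
$$

For suitable absolute constants $C_1,c_1$, Assumption 3.3 holds whenever $J\ge1$ and the data are $A$-good. On such data, Markov's inequality gives $\|\nabla f(\hat x^1)\|\le2\varepsilon$ with probability at least $3/4$. The output then has $u_J<1$ by Lemma C.2. From here on, queries are written in the unscaled variables.

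### C.3 Stages are opened in order

We may assume that $T$ is below the right side of (4), so $\log(T+1)=O(\Lambda_\varepsilon)$. Count the outputs as queries in round $T+1$. There are then at most $U=n(T+1)$ queries. The assumption on $N$ ensures $m\ge400$ and

$$
JU\big(2^{-m'}+e^{-m/8}\big)\le10^{-3}. \tag{13}
$$

A query of node $i$ *opens* stage $j$ if $u_j\le5$, or if $\kappa_i>0$ and $\|y-e_j\|\le2$. We call the second case a *key hit*. Let $\tau_j\le\infty$ be the first round in which stage $j$ is opened, and set $\tau_0=1$.

Fix $j$. Define the *censored run* by deleting lock $j$ and setting $u_j=\infty$ in every local function. A query that does not open stage $j$ gets the same reply in both runs. The two runs therefore make the same queries through round $\tau_j$.

Let $\omega$ collect all randomness except $c_j$, $\theta_j$ and the noise in the hints of stage $j$. Let $\tau'$ be the first round in which the censored run opens stage $j-1$, with $\tau'=1$ if $j=1$. The censored run has two properties.

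1. It does not depend on $c_j$. Each query thus has $u_j\le5$ with probability at most $2^{-m'}$.
2. It sees $\theta_j$ and the hint noise only through $\chi_j\psi_{e_j^i}$, which vanishes near any point with $u_{j-1}>5$. So $\tau'$ and all queries through round $\tau'$ are determined by $\omega$.

If $\tau_j<\tau_{j-1}$, then the censored run opens stage $j$ before round $\tau'$. By the two properties and (11), this has probability at most $U(2^{-m'}+e^{-m})$. By (13), we have $\tau_0\le\tau_1\le\dots\le\tau_J$ except with probability $10^{-3}$.

**Lemma C.3.** *Let $J,R\ge1$ be integers, and let the data be $A$-good with probability at least $0.99$. Suppose that, for every $j$ and given $\omega$, the censored run has a key hit for stage $j$ in rounds $[\tau',\tau'+R)$ with probability at most $1/20+3Ue^{-m/8}$. Then $T\ge JR/2$.*

*Proof.* Call stage $j$ *fast* if $\tau_{j-1}\le\tau_j<\tau_{j-1}+R$. On this event $\tau'=\tau_{j-1}$. By the hypothesis, property 1 and (13), it has probability at most $1/16$. So at least $J/2$ stages are fast with probability at most $1/8$.

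Also $\tau_J\le T+1$ with probability at least $0.99\cdot3/4$. Hence, with positive probability, the $\tau_j$ are ordered, $\tau_J\le T+1$, and fewer than $J/2$ stages are fast. On this event $T\ge\tau_J-\tau_0\ge JR/2$. ∎

### C.4 Proof of Theorem 4.4

It suffices to obtain each term of (4) from a separate instance. A standard Gaussian vector in $\mathbb R^m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. With (13), this makes the data good with probability at least $0.99$ in every instance below.

**Distance and degree.** Choose disjoint sets $V_1,V_2$ of at least $n/8$ nodes at distance $H_\circ$. Use exact gradients and set

$$
e_j^i=\frac n{|V_1|}\,e_j\,\mathbf 1\{i\in V_1\},\qquad\kappa_i=\frac n{|V_2|}\,\mathbf 1\{i\in V_2\},\qquad A=160 .
$$

Only $V_1$ sees hints, and only $V_2$ can make a key hit. Fix $\omega$.

Queries from $V_2$ before round $\tau'+H_\circ$ do not depend on $\theta_j$. By (11), Lemma C.3 applies with $R=H_\circ$.

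A query from $V_2$ before round $\tau'+R$ is also determined by the at most $dBR$ bits its node has received since round $\tau'$. It is thus a key hit with probability at most $2^{dBR}e^{-m}$. So Lemma C.3 applies with $R=\lfloor m/(2dB)\rfloor$ whenever this is positive. Together,

$$
T\ge cK_\varepsilon\Big(H_\circ+\frac N{Bd}\Big). \tag{14}
$$

Since $H_\circ\ge1$, (14) also covers every case below in which the chosen $R$ rounds down to zero.

**Sampling noise.** Suppose $\sigma>0$. Set $\kappa_i=1$, $e_j^i=e_j$ and $A=20$. A sample replaces each hint by $10(\theta_j+s\xi)/\sqrt m$, with a fresh standard Gaussian $\xi$ for each stage, node and round. The gradient is affine in the hints, so it is unbiased. At most one gate is active, so the variance after scaling is at most $C\varepsilon^2s^2$. Taking $s=c\sigma/\varepsilon$ gives Assumption 3.4.

Fix $\omega$. Give each node, in advance, its $R$ noisy copies of $\theta_j$ for the rounds $[\tau',\tau'+R)$. Their rescaled mean is $X_i=\sqrt\lambda\,\theta_j+Z_i$, with $\lambda=R/s^2$. Their deviations from the mean are independent of $\theta_j$ and of all the $X_i$, and we condition on them.

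Let $\Pi$ consist of the at most $nBR$ bits broadcast in these rounds. A node's messages and queries depend only on its own $X_i$ and on earlier messages. So each value of $\Pi$ is taken on a product set, and the rescaled $y$-parts of the queries are guesses as in Lemma C.1. That lemma supplies the hypothesis of Lemma C.3 if

$$
R\le\frac{s^2}{100n}\qquad\text{or}\qquad R\le\frac1{10}\min\Big\{s^2,\ s\sqrt{\frac m{nB}}\Big\}.
$$

The first choice gives the term $K_\varepsilon\sigma^2/(n\varepsilon^2)$. The second gives $K_\varepsilon(\sigma/\varepsilon)\sqrt{N/(nB)}$ when $s^2\ge m/(nB)$. If instead $s^2<m/(nB)$, then $s\sqrt{m/(nB)}<N/(nB)\le N/(Bd)$, and (14) already gives that term.

**Heterogeneity.** If $n<25000$, then $d$ is bounded, and (14) gives the two remaining terms. Otherwise use exact gradients, $\kappa_i=1$, $s=\sqrt n/50$, and hints

$$
e_j^i=10(\theta_j+s\xi_j^i)/\sqrt m ,
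$$

where the standard Gaussians $\xi_j^i$ are drawn once. The vector $\bar e_j-e_j$ is a standard Gaussian divided by $5\sqrt m$. The data are therefore good with $A=20(1+s)=\Theta(\sqrt n)$.

As before, Lemma C.1 applies, now with $\lambda=2500/n$, $S=nBR$ and $R=\lfloor m/(250000B)\rfloor$. If $J\ge1$, Lemma C.3 gives $T\ge cK_\varepsilon N/(B\sqrt n)$. If $J=0$, this term is $O(N/B)$ and follows from the last instance.

**Start-up.** Still assume $n\ge25000$. Draw one key $e$ and hints $e^i$ as in the previous instance, with $m=N$. Let

$$
\Phi_i(y)=\tfrac12\|y\|^2-\langle e^i,y\rangle,\qquad f_i(x)=\frac{4\varepsilon^2}L\,\Phi_i\Big(\frac{Lx}{2\varepsilon}\Big).
$$

Each $f_i$ is $L$-smooth. For good data the initial gap is at most $882\varepsilon^2/L\le\Delta$. On good data, with probability at least $3/4$, the output satisfies $\|y-\bar e\|\le1$ and hence $\|y-e\|\le2$.

If $T\le N/(250000B)$, Lemma C.1 with $S=nBT$ bounds the probability of $\|y-e\|\le2$ by $1/16$. This is a contradiction, so $T\ge cN/B$. All terms of (4) are now established. ∎

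### C.5 Proof of Corollary 4.5

For the upper bound, take $K=\lceil169K_\varepsilon\rceil$ in (9) and (10), and use Lemma 4.2(b) with Lemma 4.1(b) or (c). For the lower bound, it remains to show $H_\circ\ge cH/\log n$. When $\rho=\Omega(1)$, this follows from Lemma 4.1(a) and $H_\circ\ge1$.

For a vertex-transitive network we use region growing (Leighton & Rao, 1999). Let $a=\lfloor(H-3)/(6\log_2n)\rfloor$. We may assume $a\ge1$. Four disjoint balls of radius $\lfloor a\log_2n\rfloor$ can be centered along a diameter. By transitivity, each ball of this radius has at most $n/4$ nodes.

Repeat the following until no node remains. Pick a remaining node, and let $n_j$ count the remaining nodes within distance $ja$ of it. The first $j\ge0$ with $n_{j+1}\le2n_j$ satisfies $j\le\log_2n$. Call those $n_j$ nodes a core, and remove all $n_{j+1}$ nodes.

The cores contain at least $n/2$ nodes in total. Each has at most $n/4$ nodes, and any two are at distance more than $a$. Add cores to one set until it has at least $n/8$ nodes. It then has fewer than $3n/8$, so the other cores contain at least $n/8$. Thus $H_\circ>a$. ∎

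## D CONVERGENCE COMPARISONS

All methods in Table 2 have leading term $\sigma/\sqrt{nT}$. The table suppresses $L$ and $\Delta$. It also omits the initialization terms of the earlier methods and a $T^{-4/5}$ term of CED-EF.

*Table 2. Higher-order terms without a bounded-heterogeneity assumption.*

| Method | Coefficient of $(\sigma/T)^{2/3}$ | Coefficient of $1/T$ |
|---|---|---|
| MoTEF | $\delta^{-2/3}\rho^{-5/3}$ | $\delta^{-1}\rho^{-3}$ |
| CED-EF | $\delta^{-2/3}\rho^{-2/3}$ | $\delta^{-1}\rho^{-2}$ |
| A-DEFEAT-GT | $\delta^{-4/3}\rho^{-2/3}$ | $\delta^{-2}\rho^{-1}$ |
| DYAD, any compressor, any network | $\Lambda^{1/3}(n\delta)^{-1/3}$ | $H\Lambda/\delta$ |
| DYAD, top-$k$, any network | $(n\delta)^{-1/3}$ | $H+1/\delta$ |
| DYAD, top-$k$, vertex-transitive | $(n\delta)^{-1/3}$ | $H+\frac{\log(2d)}{\delta d}+\frac1{\delta\sqrt n}$ |

## E LIMITATIONS

**Network.** DYAD needs a fixed synchronous network and a schedule computed from the graph, which gossip methods do not. Theorems 4.3 and 4.4 hold on every connected network, but they need not match outside the families in Corollary 4.5. When $\rho$ and $\delta$ are both constant, the term $H$ can exceed the transient coefficient of (1) by a factor $\log n$.

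**Compression.** The saving by the degree is proved for top-$k$, rand-$k$, deterministic compressors and $B$-bit messages. For an arbitrary randomized compressor, we prove only the coefficient $H\Lambda/\delta$.

**Scope of the lower bound.** Theorem 4.4 assumes access through stochastic gradients and a dimension of at least $CK_\varepsilon\Lambda_\varepsilon$. The logarithmic factors in (5) are not determined.
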